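# INEQUALITIES WITH LEADING CONSTANT ONE FOR SELECTING ADDITIVE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Keywords: Density estimation, additive estimate, oracle inequality, minimum distance estimate, polynomial approximation, asymptotic optimality.

ABSTRACT. Let $R_n$ be the smallest expected $L_1$ error attainable with $n$ observations in a class of additive density estimates. The minimum distance method guarantees an error of about $3R_n$. We show that for every $\epsilon>0$ and every integer $L$, one can select an estimate whose expected error, for *all densities*, is at most $(1+\epsilon)R_n+2R_{Ln}$ plus a constant times $\sqrt{\log (2\mathcal N)/n}$, where $\mathcal N$ is a covering number of the class. Two thirds of the classical bound are thus paid at a sample size $L$ times larger than the one available. In particular, for classes of moderate richness, the factor three becomes one whenever $R_n$ is of order $n^{-\alpha}$ with $0<\alpha<1/2$. The kernels need not be smooth, positive or translation invariant, and they need not commute.

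## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R^d$. Consider the additive estimates and their best expected error,

$$f_{n,\theta}(x)=\frac1n\sum_{i=1}^nK_\theta(x,X_i),\qquad R_n(\Theta)=\inf_{\theta\in\Theta}\mathbf E\int|f_{n,\theta}-f| .$$

Building on Yatracos (1985) and Devroye and Lugosi (1996, 1997), Devroye, Lugosi and Udina (2000, Theorem 1) gave a data-based $\theta_n$ such that, for $m\le n/2$,

$$\mathbf E\int|f_{n-m,\theta_n}-f|\le 3R_n(\Theta)\Big(1+\frac{2m}{n-m}+8\sqrt{\frac mn}\Big)+\sqrt{\frac{8\log(4e^8s(\mathcal A_\Theta,m^2))}{m}} .\tag{1}$$

Here $s$ is the shatter coefficient of the Yatracos class $\mathcal A_\Theta$, which consists of the sets $\{f_{n-m,\theta}\ge f_{n-m,\theta'}\}$.

The best constants for finitely many fixed densities are now known. Selection cannot beat 3 (Bousquet, Kane and Moran, 2019), and randomized selection among $N$ densities cannot beat $3-2/N$ (Aamand et al., 2026a). If the estimate may leave the class, the best constant is 2 (Bousquet, Kane and Moran, 2019; Bousquet et al., 2021). Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026b) attain it with the optimal additive term. Constants equal or close to one are known for a single bandwidth, in $L_1$ for smooth densities (Hall and Wand, 1988; Devroye, 1989) and in $L_2$ for bounded ones (Stone, 1984). The inequalities of Goldenshluger and Lepski (2011) allow several bandwidths, but they have larger constants and use the commutativity of convolution.

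In (1), additivity serves only to compare the sample sizes $n-m$ and $n$. We use it to test the candidates, and replace $3R_n(\Theta)$ by $(1+\epsilon)R_n(\Theta)+2R_{Ln}(\Theta)$ with $L$ arbitrary. Up to $\epsilon$, this never exceeds $3R_n(\Theta)$, and it falls below $2R_n(\Theta)$ as soon as an $L$-fold sample more than halves the best error.

Several ideas are borrowed. Judging one estimate by another is the principle of the double kernel method (Devroye, 1989). Polynomial approximation is known to improve on plug-in estimates of $L_1$ norms (Lepski, Nemirovski and Spokoiny, 1999; Valiant and Valiant, 2011; Jiao, Han and Weissman, 2018). The difficulty here is that we do not know which kernel can be trusted, and that the noise of a general kernel may be arbitrarily correlated in $x$. Lemma 4 deals with this.

## 2. The basic inequality.

We write $\mu$ for the law of $X_1$ and $\|\cdot\|$ for the $L_1$ norm. Fix $M\ge1$. A *kernel* is a measurable function $K$ on $\mathbb R^d\times\mathbb R^d$ with $\|K(\cdot,y)\|\le M$ for all $y$. The expected error of its additive estimate is $R_n(K)$. By convexity, $R_n(K)$ is nonincreasing in $n$. Suprema are assumed measurable, as they are for countable classes.

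For a probability measure $\nu$, put

$$\rho_\nu(\theta,\theta')=\int\|K_\theta(\cdot,y)-K_{\theta'}(\cdot,y)\|\,\nu(dy).$$

Let $\mathcal N_n(\Theta)$ be the supremum over $\nu$ of the size of a smallest $n^{-1/2}$-net of $(\Theta,\rho_\nu)$.

THEOREM 1. *For every $\epsilon\in(0,1)$ and integer $L\ge1$, there is a constant $C=C(\epsilon,L)$ with the following property. For every $n$ and every class $\Theta$ of kernels, there is a data-based $\theta_n\in\Theta$ such that for all densities $f$,*

$$\mathbf E\int|f_{n,\theta_n}-f|\le(1+\epsilon)R_n(\Theta)+2R_{Ln}(\Theta)+CM\sqrt{\frac{\log(2\mathcal N_n(\Theta))}{n}} .$$

The selected estimate uses all $n$ observations. The coefficient 2 cannot be lowered. Indeed, kernels that do not depend on $y$ have $R_{Ln}=R_n$, so a smaller coefficient would contradict the lower bound $3-2/N$ quoted above. The same kernels show that the order of the last term is optimal (Aamand et al., 2026a, Appendix B).

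Unlike (1), the theorem needs the bound $M$, and it measures richness by covering numbers. We return to Yatracos classes in the next section. The constant $C$ is very large, and we make no claim of practicality.

Theorem 1 rests on a result for finite classes, in which the candidates are arbitrary functions and the kernels only act as their judges.

THEOREM 2. *Let $\mathcal Q$ be a finite set of functions of norm at most $M$, let $\mathcal K$ be a finite set of kernels, and let $m$ be a power of two. From $5m$ observations one can make a randomized choice $\hat q\in\mathcal Q$ such that for all $f$,*

$$\mathbf E\|\hat q-f\|\le(1+\epsilon)\min_{q\in\mathcal Q}\|q-f\|+(2+\epsilon)\min_{K\in\mathcal K}R_{Lm}(K)+C(\epsilon,L)M\sqrt{\frac{\log(2|\mathcal Q||\mathcal K|)}{m}} .$$

Both theorems are proved in the Appendix. The idea is that any guess at the sign of $f-q$ gives a lower bound for $\|f-q\|$ which can be evaluated on fresh data. We imitate, in expectation, the guess that a kernel would make from $Lm$ observations. The imitation takes values far outside $[-1,1]$, so its fluctuations must be removed before it can be used.

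COROLLARY 1. *Let $\Theta_n\subset\Theta$ satisfy $\log\mathcal N_n(\Theta_n)\le n^{o(1)}$. There is one sequence of selectors $\theta_n\in\Theta_n$ such that*

$$\limsup_{n\to\infty}\frac{\mathbf E\int|f_{n,\theta_n}-f|}{R_n(\Theta)}\le1$$

*for every density with the following properties:*

(i) *$R_{Ln}(\Theta_n)=R_{Ln}(\Theta)+O(n^{-1/2})$ for each fixed $L$;*

(ii) *$R_n(\Theta)\ge n^{-\alpha}$ for some $\alpha<1/2$ and all large $n$;*

(iii) *$\limsup_nR_{Ln}(\Theta)/R_n(\Theta)<1$ for some $L$.*

PROOF. Use Theorem 1 with $L_n\to\infty$ and $\epsilon_n=1/L_n$, so slowly that $C(\epsilon_n,L_n)=O(\log n)$. By (ii), the last term is $o(R_n(\Theta))$. Let $\varrho<1$ be the upper limit in (iii). For each fixed $i$ and large $n$,

$$R_{L_nn}(\Theta_n)\le R_{L^in}(\Theta_n)\le(\varrho^i+o(1))R_n(\Theta).$$

Let $i\to\infty$. □

Conditions (ii) and (iii) hold whenever $R_n(\Theta)\asymp n^{-\alpha}(\log n)^\beta$ with $0<\alpha<1/2$.

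## 3. Yatracos classes.

Covering numbers may be infinite when the parameters are unrestricted. Such classes can still be handled through their Yatracos sets.

THEOREM 3. *Let $\Theta$ be a class of kernels whose Yatracos class has VC dimension at most $V\ge1$ for every sample of size at most $n$. Let $\Theta'$ be any class of kernels. There are an integer $n'\in[(1-\epsilon)n,n]$ and a randomized $\theta_n\in\Theta$ such that for all $f$,*

$$\mathbf E\int|f_{n',\theta_n}-f|\le(1+\epsilon)R_n(\Theta)+2\min\{R_n(\Theta),R_{Ln}(\Theta')\}+C(\epsilon,L)M\sqrt{\frac{V\log(2n)+\log\mathcal N_n(\Theta')}{n}} .$$

Since $2^V\le s(\mathcal A_\Theta,\ell)$ for $\ell\ge V$, a one-point class $\Theta'$ recovers the factor $3+\epsilon$ of (1). The additive term then loses at most a factor of order $M\sqrt{\log n}$. The proof, given in the Appendix, uses the following reduction to a finite list.

LEMMA 1. *Let $\mathcal Q$ be a class of functions of norm at most $M$ whose Yatracos class has VC dimension at most $V$. From $m\ge2$ observations one can draw a list $\mathcal Q_1\subset\mathcal Q$ of size at most $m^{CV}$, with $C$ universal, such that*

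$$\mathbf E\min_{q\in\mathcal Q_1}\|q-f\|\le\inf_{q\in\mathcal Q}\|q-f\|+CM\sqrt{V\log m/m}.$$

PROOF. We may assume $V\log m\le m$. If the subgraphs of $\mathcal Q$, strict or not, shatter points $(x_i,t_i)$, then comparing the functions that pick out a subset and its complement shows that the Yatracos class shatters the $x_i$. Thus $\mathcal Q$ has pseudo-dimension at most $V$.

Let $\mu_m$ be the empirical measure and $r=\lceil\sqrt{m/(V\log m)}\rceil$. With an $r$-tuple from $\mathcal Q$ associate $g=2\max_j(q_j)_+$. Choose a finitely supported law on $r$-tuples that minimizes $\sup_q\mathbf E_g\,\mu_m\{q>g\}$ to within $1/m$, and draw $g$ from it.

To bound this minimum, put $\bar q=\min(q_+,mMf)$. Apply Dickson's lemma to the vectors with entries $\lfloor\log_2(mMf(X_i)/\bar q(X_i))\rfloor\in\{0,1,\dots,\infty\}$. It gives a finite $\mathcal Q_0\subset\mathcal Q$ such that each $q$ has a $q'\in\mathcal Q_0$ with $\bar q\le2\bar q'$ on the sample. On the sample, therefore,

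$$\{q>g\}\subset\{q>mMf\}\cup\{q'>\max_jq_j\}.$$

If $q',q_1,\dots,q_r$ are i.i.d. from any law on $\mathcal Q_0$, the last set has expected $\mu_m$-measure at most $1/(r+1)$. By the minimax theorem, one law on $r$-tuples achieves this bound against every $q'\in\mathcal Q_0$. (This is the stable lottery argument of Cheng et al., 2019.) The sets $\{q>mMf\}$ have $\mu$-measure at most $1/m$ and VC dimension at most $V$. Hence, for fixed $q^*\in\mathcal Q$ and $B=\{q^*>g\}$, the Vapnik–Chervonenkis inequality gives $\mathbf E\mu_m(B)\le C\sqrt{V\log m/m}$.

The possible sets $B$ have shatter coefficient $s(2m)\le(2m+1)^{rV}$. The relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that

$$\mathbf P\{\exists B:\mu(B)-\mu_m(B)>z\sqrt{\mu(B)}\}\le4s(2m)e^{-mz^2/4}.$$

It follows that $\mathbf E\mu(B)\le2\mathbf E\mu_m(B)+CrV\log m/m\le C'\sqrt{V\log m/m}$.

A class of $[0,1]$-valued functions of pseudo-dimension $V$ has $L_1$ $\delta$-nets of size $e(V+1)(2e/\delta)^V$ under every probability measure (Haussler, 1995). Apply this to $\min(q_+,g)/g$ under the density $g/\|g\|$, noting that $\|g\|\le2rM$. We obtain a partition of $\mathcal Q$ into at most $m^{CV}$ cells, in each of which the functions $\min(q_+,g)$ are within $2M/m$ of each other. From each cell, put into $\mathcal Q_1$ an element whose norm is within $M/m$ of the infimum over the cell. Since

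$$\|q-f\|=\|q\|+1-2\int\min(q_+,f),$$

the element in the cell of $q^*$ has error at most $\|q^*-f\|+2\mu(B)+5M/m$. □

## 4. Multiparameter, variable and transformed kernel estimates.

*Bandwidth matrices.* Let $K_\theta(x,y)=|\det B|^{-1}K(B^{-1}(x-y))$, where $B$ ranges over all invertible matrices, or over the diagonal ones. Let $K$ range over a finite set of functions of integral one. Each is either uniform on a convex body, or Lipschitz and $O(|x|^{-d-1})$. Let $\Theta_n$ restrict the singular values of $B$ to $[n^{-2},n^2]$. Near the identity, the rescaled kernel is a Hölder function of $B$ with values in $L_1$, so $\log\mathcal N_n(\Theta_n)=O(\log n)$.

Condition (i) holds here for every density. Fix a ball of $\mu$-measure at least $3/4$. If the largest singular value of $B$ exceeds a constant, then $|f_{n,\theta}|$ has integral at most $1/4$ on this ball. If $n|\det B|$ is below a constant, then $|f_{n,\theta}|$ has integral at most $1/4$ outside a set whose volume is so small that its $\mu$-measure is at most $1/4$. In both cases the error is at least $1/2$, whereas $R_n(\Theta)\to0$. Thus only singular values in $[c/n,C]$ matter, where $c$ and $C$ depend on $f$. The joint choice of kernel and matrix is therefore asymptotically optimal, with factor one, under (ii) and (iii) alone.

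*Variable kernel estimates.* On the line, partition the data by $r$ arbitrary intervals, and give each interval a window kernel with its own bandwidth in $[e^{-n},e^n]$. Half-lines have $L_1(\nu)$ $\delta$-nets of size $O(1/\delta)$. Together with a geometric grid of bandwidths, this gives $\log\mathcal N_n=O(r\log(rn))$. The last term in Theorem 1 is then $O(\sqrt{r\log(rn)/n})$.

*Unrestricted parameters.* Devroye, Lugosi and Udina (2000, Lemmas 7, 8 and 10) bound $s(\mathcal A_\Theta,\ell)$ by polynomials in $n$ and $\ell$ for variable kernel estimates with a fixed number of intervals, and for Box–Cox and piecewise linear transformed kernel estimates. Theorem 3 applies to these with $V=O(\log n)$ and any choice of $\Theta'$.

## 5. Uniform bounds over classes of densities.

Let $\Theta_n$ and $\theta_n$ be as in Corollary 1, let $\mathcal F$ be a class of densities, and let $0<\alpha<1/2$. Suppose that for each fixed $L$,

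$$\limsup_n\,(Ln)^\alpha\sup_{f\in\mathcal F}R_{Ln}(\Theta_n)\le C'.$$

Theorem 1 is uniform in $f$, and $R_{L_nn}\le R_{Ln}$ for large $n$. Hence

$$\sup_{f\in\mathcal F}\Big(\mathbf E\int|f_{n,\theta_n}-f|-R_n(\Theta_n)\Big)=o(n^{-\alpha}).$$

The selected estimate thus inherits the constant $C'$, where (1) gives $3C'$. No lower bound on the optimal error is needed for this conclusion.

## 6. Appendix: Proofs of Theorems 1–3.

LEMMA 2. *For i.i.d. integrable $W_1,\dots,W_N$, we have $\mathbf E(\sum W_i^2)^{1/2}\le4\mathbf E|\sum W_i|$.*

PROOF. Let $W_i'$ be independent copies. By the inequalities of Jensen and Khinchine,

$$\mathbf E\Big(\sum(W_i-\mathbf EW_1)^2\Big)^{1/2}\le\mathbf E\Big(\sum(W_i-W_i')^2\Big)^{1/2}\le\sqrt2\,\mathbf E\Big|\sum(W_i-W_i')\Big| .$$

Also $\sqrt N|\mathbf EW_1|\le\mathbf E|\sum W_i|$, and $2\sqrt2+1<4$. □

In the next lemma, $\sigma$ guesses the sign of $t$, and $\chi$ indicates whether a guess is made. Both use $k$ variables, but their error is bounded through an average of $\lambda k$ variables.

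LEMMA 3. *For $\eta\in(0,1)$ and an integer $\lambda\ge1$, there are a power of two $k$ and bounded Lipschitz functions $\chi,\sigma$ on $\mathbb R^k$ with the following property. Let $W,W_1,W_2,\dots$ be i.i.d. and integrable, and put $\bar\chi=\mathbf E\chi(W_1,\dots,W_k)$ and $\bar\sigma=\mathbf E\sigma(W_1,\dots,W_k)$. Then $0\le\bar\chi\le1$, $|\bar\sigma|\le1$, and for every real $t$,*

$$2(1-\bar\chi)+\bar\chi(|t|-\bar\sigma t)\le2r+\eta(1+|t|+r),\qquad\text{where } r=\mathbf E\Big|\frac1{\lambda k}\sum_{i\le\lambda k}W_i-t\Big| .$$

PROOF. Put $N=\lambda k$, $A=k^{7/5}$, $j=\lceil k^{3/5}\rceil$, $\delta=k^{-1/10}$ and $z=r+|t|$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $t$ and the law of $W$. By Lemma 2,

$$\mathbf E\max_{i\le N}|W_i|\le4Nz,\qquad\mathbf E|W|\le4\sqrt N\,z.\tag2$$

Let $\kappa(w)=\min(1,(2-|w|/A)_+)$, and define

$$p_0=\mathbf E(1-\kappa(W)),\qquad p_\pm=\mathbf E\,W_\pm\kappa(W)/A.$$

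These are expectations of $[0,1]$-valued Lipschitz functions of $W$. Any polynomial in them of total degree at most $k$ is therefore the expectation of a fixed bounded Lipschitz function of $W_1,\dots,W_k$: use a different variable for each factor of a monomial. It suffices to specify $\bar\chi$ and $\bar\sigma$ as such polynomials.

Let $\bar\chi=Q(p_0)$, where $Q(\sin^2\alpha)=(\sin j\alpha/(j\sin\alpha))^2$. The polynomial $Q$ has degree $j-1$. On $[0,1]$ it satisfies $0\le Q\le1$, $Q(p)\le1/(j^2p)$ and $1-Q(p)\le j^2p$. Since $j^2\ge N$ for large $k$, (2) gives

$$1-\bar\chi\le\frac{j^2}N\min(1,Np_0)\le\frac{2j^2}N\mathbf P\{\max_{i\le N}|W_i|>A\}\le\frac{8j^2z}A=o(1)z .$$

Let $\xi_+,\xi_-$ be independent, with Jackson's density on $[-\pi/2,\pi/2]$, proportional to $(\sin(ku/4)/\sin u)^4$. This is an even trigonometric polynomial in $2u$ of degree at most $k/2$, and $\mathbf E\xi_\pm^2\le C/k^2$. Write $p_\pm=\sin^2\alpha_\pm$, and set

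$$\tilde b=A\big(\sin^2(\alpha_++\xi_+)-\sin^2(\alpha_-+\xi_-)\big),\qquad\bar\sigma=\mathbf E\operatorname{sign}\tilde b .$$

As a convolution with Jackson densities, $\bar\sigma$ is a trigonometric polynomial in $2\alpha_+$ and $2\alpha_-$, even and of degree at most $k/2$ in each. It is thus a polynomial in $p_+,p_-$ of total degree at most $k$. Clearly $|\bar\sigma|\le1$.

If $Np_0>\delta$, then $\bar\chi\le N/(j^2\delta)=o(1)$, and we are done. Suppose that $Np_0\le\delta$, and put $b=A(p_+-p_-)$. Mark each $W_i$ independently with probability $1-\kappa(W_i)$. With probability at least $1-\delta$, none of $W_1,\dots,W_N$ is marked. Given this event, their average has mean $b/(1-p_0)$. Hence

$$|b-t|\le r/(1-\delta)+\delta|t|.$$

Next, $|\sin^2(\alpha+\xi)-\sin^2\alpha|\le2|\xi\sin\alpha|+\xi^2$. By (2),

$$\mathbf E|\tilde b-b|\le C\Big(\frac{\sqrt{A\,\mathbf E|W|}}k+\frac A{k^2}\Big)=O(k^{-1/20})(1+z).$$

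Finally, $0\le|t|-\bar\sigma t\le2\mathbf E|\tilde b-t|\le2r+o(1)(1+z)$. Take $k$ large. □

From now on, $5m$ observations are split into samples $U$, $Y$ and $Z$ of sizes $m$, $3m$ and $m$. Let $q$ be integrable, and let $a(x,y)\in[0,1]$ be measurable. Let $T(x;y_1,\dots,y_m)$ be measurable and satisfy

$$|T|\le\Lambda,\qquad|T(x;y)-T(x;y')|\le\Lambda\big(a(x,y_i)+a(x,y_i')\big)\tag3$$

whenever $y$ and $y'$ differ only in place $i$. Let $G$ be a set determined by $U$ on which $\sum_ia(x,U_i)^2\le2$. For $u\in[0,\infty)^m$ and a probability measure $\nu$, define

$$w_u(x)=\exp\Big(-\sum_iu_ia(x,U_i)\Big),\qquad\Gamma(u,\nu)=\int_Gw_u\,(\mathbf E_\nu T)\,(f-q),$$

where $\mathbf E_\nu$ integrates $y$ with respect to $\nu^m$. We write $|u|$ for the Euclidean norm. It is essential that the coefficient $\eta$ below can be small however large $\Lambda$ is.

LEMMA 4. *For $\eta\in(0,1)$ and $\Lambda\ge1$, there is a constant $C_0$ with the following property. If $m$ and $H$ are powers of two with $1\le H\le m/C_0$, there is a statistic $\hat\Gamma$ such that for every $f$, with probability at least $1-C_0e^{-H}$,*

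$$|\hat\Gamma-\Gamma(u,\nu)|\le\eta\|f-q\|+C_0\sqrt{H/m}$$

*for some $(u,\nu)$ with $|u|\le C_0\sqrt H$ and $d_{TV}(\nu,\mu)\le C_0H/m$.*

PROOF. Put $\delta=\eta^2/(800\Lambda^2)$, and fix an odd integer $\ell>576/\delta+4\Lambda/\eta$. Let

$$g_j=2^jH,\qquad t_j=\delta/g_j,\qquad b_j=2^j/\sqrt{t_\ell}.$$

We take $C_0\ge2^\ell$. At level $j\in\{1,\dots,\ell\}$, cut $Y$ into $3g_j$ groups of equal size. A set $I'$ of $g_j$ groups contains $m$ observations. Let $T_{I'}$ be $T$ evaluated at them, and put

$$\hat F(u,I')=\frac1m\sum_{i=1}^m(1_Gw_uT_{I'})(Z_i)-\int_Gw_uT_{I'}\,q,\qquad\hat\Gamma_j=\min_{u,I}\max_{v,I'}\hat F(u+v,I').$$

Here $u,v\ge0$ have norm at most $b_j$, $I$ is a set of $2g_j$ groups, and $I'\subset I$ has $g_j$ groups. (The passage to subsets resembles the resilience criterion of Steinhardt, Charikar and Valiant, 2018.) Let $\hat\Gamma$ be the median of $\hat\Gamma_1,\dots,\hat\Gamma_\ell$.

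*Step 1: the sample $Z$.* Condition on $U$ and $Y$. The functions $1_G\sum_iu_ia(\cdot,U_i)$ with $|u|\le b_{\ell+1}$ have Rademacher average at most $b_{\ell+1}\sqrt{2/m}$. The map $z\mapsto e^{-z}$ is 1-Lipschitz on $[0,\infty)$. Symmetrization and the contraction principle show that

$$\sup_{u\ge0,\ |u|\le b_{\ell+1}}\Big|\hat F(u,I')-\int_Gw_uT_{I'}(f-q)\Big|$$

has expectation at most $C\sqrt{H/m}$. There are at most $\ell\,8^{g_\ell}$ pairs $(j,I')$. By McDiarmid's inequality, with probability at least $1-Ce^{-H}$, all these suprema are at most $C'\sqrt{H/m}$. This finishes the proof if $\|f-q\|=0$. Otherwise put $\beta=|f-q|/\|f-q\|$.

*Step 2: a weight under which observations have little influence.* This weight is used only in the analysis. Define $u^0$ recursively by

$$s_i(y)=\int\exp\Big(-\sum_{h\le i}u_h^0a(x,U_h)\Big)a(x,y)\beta(x)\,dx,\qquad u_i^0=\min\big(1,s_{i-1}(U_i)/t_\ell\big).$$

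Since $1-e^{-z}\ge z/2$ on $[0,1]$, step $i$ lowers the weighted mass of $\beta$ by at least $u_i^0s_{i-1}(U_i)/2$. Hence

$$\sum_iu_i^0s_{i-1}(U_i)\le2,\qquad|u^0|^2\le2/t_\ell\le b_1^2.$$

Let $\psi(s)=\min(1,Hs)\min(1,s/t_\ell)$, so that $\sum_i\psi(s_{i-1}(U_i))\le2H$. For a $[0,1]$-valued variable $\xi$ we have $\mathbf Ee^{-\xi}\le e^{-\mathbf E\xi/2}$. By successive conditioning,

$$\mathbf E\exp\sum_i\Big(\frac12\int\psi(s_{i-1})\,d\mu-\psi(s_{i-1}(U_i))\Big)\le1.$$

Put $s=s_m$, and note that $s\le s_{i-1}$ for every $i$. By Markov's inequality, with probability at least $1-e^{-H}$,

$$m\int\min(s,1/H)\min(1,s/t_\ell)\,d\mu\le6.$$

Fix such a $U$. The $t_j$ form a dyadic sequence in $[t_\ell,1/H]$, so

$$m\int_{s\le t_j}s^2\,d\mu\le6t_j,\qquad\sum_{j=1}^\ell t_j\,m\,\mu\{s>t_j\}\le12.\tag4$$

*Step 3: good levels.* For $j\le\ell+1$, let $u^j$ minimize $\int w_u\beta$ subject to $u\ge u^0$ and $|u|\le b_j$. Call the minimum $\phi_j$. Then $1\ge\phi_1\ge\dots\ge\phi_{\ell+1}\ge0$. Call a level $j\le\ell$ *good* if

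$$m\,\mu\{s>t_j\}\le g_j/24\qquad\text{and}\qquad\phi_j-\phi_{j+1}\le\eta/(2\Lambda).$$

By (4), at most $288/\delta+2\Lambda/\eta<\ell/2$ levels are not good. At a good level, every $v\ge0$ with $|v|\le b_j$ satisfies

$$\int(w_{u^j}-w_{u^j+v})\beta\le\eta/(2\Lambda),\tag5$$

because $u^j+v$ is feasible at level $j+1$.

*Step 4: the sample $Y$.* Fix a good level $j$, and let $\nu_j=\mu(\,\cdot\mid s\le t_j)$. Then $d_{TV}(\nu_j,\mu)\le g_j/(24m)$. Call a group *clean* if $s\le t_j$ at all its points. The number of points of $Y$ with $s>t_j$ is binomial with mean at most $g_j/8$. With probability at least $1-(e/8)^{g_j}\ge1-e^{-H}$, there are therefore at least $2g_j$ clean groups.

Given which groups are clean, their points are i.i.d. with law $\nu_j$. For a set $I'$ of $g_j$ clean groups, consider

$$F=\frac1{\|f-q\|}\int_Gw_{u^j}T_{I'}(f-q).$$

Since $u^j\ge u^0$, replacing a point $y$ by $y'$ changes $F$ by at most $\Lambda(s(y)+s(y'))$. The Doob martingale of $F$ thus has increments bounded by $2\Lambda t_j$. By (4), its conditional variances sum to at most $2\Lambda^2m\int s^2d\nu_j\le24\Lambda^2t_j$. Bernstein's inequality for martingales gives

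$$\mathbf P\{|F-\mathbf EF|>\eta/2\}\le2\exp\Big(-\frac{\eta^2}{200\Lambda^2t_j}\Big)=2e^{-4g_j}.$$

Take a union bound over the at most $8^{g_j}$ sets $I'$, and use (5) and Step 1. Outside an event of total probability $Ce^{-H}$,

$$|\hat F(u^j+v,I')-\Gamma(u^j,\nu_j)|\le\eta\|f-q\|+C'\sqrt{H/m}\tag6$$

for all good $j$, all clean $I'$, and all $v\ge0$ with $|v|\le b_j$.

*Step 5: the median.* In the definition of $\hat\Gamma_j$, the minimizing player may take $u=u^j$ and a clean $I$. Against any $(u,I)$, the maximizing player may take $v=u^j$ and a clean $I'\subset I$. So (6) holds with $\hat\Gamma_j$ in place of $\hat F$ at every good level.

The median lies between the values at two good levels. The function $\Gamma$ is continuous on the segment joining the two corresponding pairs $(u^j,\nu_j)$. Some point of this segment therefore has the stated property. □

We now compare two candidates. Put $N=Lm$ and $J(q)=\|q-f\|$. Let $K^*$ minimize $R_N(K)$ over $\mathcal K$, write $R=R_N(K^*)$, and define

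$$\zeta=\frac1N\int\Big(\sum_{i\le m}(K^*(x,U_i)-f(x))^2\Big)^{1/2}dx.$$

Since $m\le N$, Lemma 2 gives $\mathbf E\zeta\le4R$.

LEMMA 5. *Let $\eta\in(0,1)$. For $q,q'\in\mathcal Q$, there is a statistic $D(q,q')$, bounded in absolute value by $\|q-q'\|$, such that*

$$|D(q,q')-J(q)+J(q')|\le(2+\eta)R+2\eta\zeta+6\eta(J(q)+J(q'))\tag7$$

*except with probability $C|\mathcal K|^2\exp(-cm\|q-q'\|^2/M^2)$. The constants $c,C>0$ depend only on $\eta$ and $L$.*

PROOF. Take $k,\chi,\sigma$ from Lemma 3 with $\lambda=4L$. Put $\tau=|q-q'|$. Let $H\ge1$ be the largest power of two not exceeding $c_1m\|\tau\|^2/M^2$, where the small constant $c_1$ is chosen below. If there is no such $H$, take $D=0$; the probability bound is then trivial. Since $\|\tau\|\le2M$, a small $c_1$ ensures $4k\le m$ and $H\le m/C_0$. All integrals below are over $\{\tau>0\}$. Elsewhere we set $a=T=0$.

Fix $K,K'\in\mathcal K$. Cut $y_1,\dots,y_m$ into four quarters, each consisting of $k$ equal blocks. Let $\hat\chi(x)$ and $\hat\sigma(x)$ be $\chi$ and $\sigma$ applied to the block averages of $(K(x,y_i)-q(x))/\tau(x)$ in the first and second quarter, respectively. Define $\hat\chi'$ and $\hat\sigma'$ in the same way from $K'$, $q'$ and the last two quarters. Note that $\lambda k$ blocks contain exactly $N$ observations. Put

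$$a_1(x,y)=\min\Big(1,\frac{\eta|K(x,y)-q(x)|}{N\tau(x)}\Big),\qquad S=\Big\{x:\sum_ia_1(x,U_i)^2\le1\Big\}.$$

Define $a_2$ and $S'$ likewise from $K'$ and $q'$. Let $a=\max(a_1,a_2)$ and $G=S\cap S'$. Then

$$\int a(x,y)\tau(x)\,dx\le4M/m\quad\text{for all }y.\tag8$$

Because $\chi$ and $\sigma$ are bounded and Lipschitz, $T=\hat\chi\hat\chi'(\hat\sigma-\hat\sigma')$ satisfies (3) with a constant $\Lambda(\eta,L)$. Let $\hat\Gamma$ be the statistic of Lemma 4. Define $P(K,K')=\hat\Gamma+\Pi$, where

$$\Pi=\int\Big(1_G\,\hat\chi\hat\chi'\hat\sigma'(q'-q)+(1_S\hat\chi-1_{S'}\hat\chi')\tau\Big)$$

is evaluated at $Y_1,\dots,Y_m$.

By (8), one observation changes $\Pi$ by at most $CM/m$. Given $U$, McDiarmid's inequality yields $|\Pi-\mathbf E_\mu\Pi|\le CM\sqrt{H/m}$ with probability at least $1-2e^{-H}$. Assume this event and that of Lemma 4, and let $(u,\nu)$ be the pair in that lemma. Write $w=w_u$. A coupling and (8) give

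$$|\mathbf E_\mu\Pi-\mathbf E_\nu\Pi|\le CMH/m,\qquad\int(1-w)\tau\le\frac{4M}m\sum_iu_i\le CM\sqrt{H/m}.\tag9$$

Put $p=1_S\mathbf E_\nu\hat\chi$ and $\bar\sigma=\mathbf E_\nu\hat\sigma$, and define $p'$ and $\bar\sigma'$ likewise. By Lemma 3, $p,p'\in[0,1]$ and $\bar\sigma,\bar\sigma'\in[-1,1]$, whatever the kernels. Let

$$h=pp'\bar\sigma'(q'-q)+(p-p')\tau,\qquad\gamma=pp'\big(\bar\sigma(f-q)-\bar\sigma'(f-q')\big)+(p-p')\tau.$$

The four quarters are independent, so

$$\Gamma(u,\nu)+\mathbf E_\nu\Pi=\int\big(w\gamma+(1-w)h\big).$$

Let $\Delta=|f-q|-|f-q'|$. Then $|\Delta|\le\tau$ and $|h|\le2\tau$. By (9),

$$\Big|P(K,K')-J(q)+J(q')-\int w(\gamma-\Delta)\Big|\le\eta J(q)+CM\sqrt{H/m}.\tag{10}$$

The functions $e=|f-q|-\bar\sigma(f-q)$ and $e'=|f-q'|-\bar\sigma'(f-q')$ are nonnegative, and

$$\gamma-\Delta=pp'(e'-e)-(1-pp')\Delta+(p-p')\tau.$$

Since $1-pp'\le2-p-p'$,

$$-\big(2(1-p)\tau+pe\big)\le\gamma-\Delta\le2(1-p')\tau+p'e'.\tag{11}$$

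The same bounds hold for $w(\gamma-\Delta)$, as $0\le w\le1$.

Suppose that $K=K^*$. Let $r_\nu(x)=\mathbf E|N^{-1}\sum_{i\le N}K^*(x,y_i)-f(x)|$, where the $y_i$ are i.i.d. with law $\nu$. Lemma 3 with $t=(f-q)/\tau$ gives, almost everywhere,

$$2(1-p)\tau+pe\le2\tau1_{S^c}+(2+\eta)r_\nu+\eta(\tau+|f-q|).$$

By coupling, $\int r_\nu\le R+CMH/m$. Outside $S$ we have $\tau<(\eta/N)(\sum_i(K^*(x,U_i)-q)^2)^{1/2}$. The triangle inequality in $\mathbb R^m$ then gives $\int_{S^c}\tau\le\eta(\zeta+J(q))$.

Choose $c_1$ so small that the terms $CM\sqrt{H/m}$ and $CMH/m$ add up to at most $\eta\|\tau\|$, and recall that $\|\tau\|\le J(q)+J(q')$. Let $\mathcal E$ be the right side of (7). By (10) and the lower bound in (11),

$$P(K^*,K')\ge J(q)-J(q')-\mathcal E .$$

The upper bound in (11) gives, in the same way, $P(K,K^*)\le J(q)-J(q')+\mathcal E$. Both hold for all $K,K'$, except with probability $C|\mathcal K|^2e^{-H}$. Take for $D(q,q')$ the value $\max_K\min_{K'}P(K,K')$, truncated to $[-\|\tau\|,\|\tau\|]$. □

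PROOF OF THEOREM 2. Compute $D$ for one ordering of each pair, and extend it antisymmetrically. This preserves (7). By the minimax theorem, there is a probability vector $\pi$ on $\mathcal Q$ with $\sum_q\pi(q)D(q,q')\le0$ for every $q'$. It is a maximal lottery in the sense of Fishburn (1984). Draw $\hat q$ from $\pi$.

Let $\Xi$ be the largest value of $2\|q-q'\|$ over the pairs that violate (7), or zero if there are none. Then (7) holds for all pairs once $\Xi$ is added to its right side. By Lemma 5,

$$\mathbf P\{\Xi>z\}\le C|\mathcal Q|^2|\mathcal K|^2e^{-cmz^2/(4M^2)},$$

so $\mathbf E\Xi\le CM\sqrt{\log(2|\mathcal Q||\mathcal K|)/m}$. Let $q'$ minimize $J$, average over $\pi$, and take expectations:

$$(1-6\eta)\mathbf EJ(\hat q)\le(1+6\eta)\min_qJ(q)+(2+9\eta)R+\mathbf E\Xi.$$

Take $\eta=\epsilon/100$. □

PROOF OF THEOREM 1. Put $\epsilon'=\epsilon/10$, $\mathcal N=\mathcal N_n(\Theta)$, $\omega=M\sqrt{\log(2\mathcal N)/n}$ and $J_{k,\theta}=\|f_{k,\theta}-f\|$. All errors are at most $2M$, so we may assume $\epsilon'n\ge5$ and $\log\mathcal N\le n$. Let $m$ be the largest power of two with $5m\le\epsilon'n$, and let $n'=n-5m$.

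Let $\mu_k$ be the empirical measure of $X_1,\dots,X_k$. For $k\in\{n',n\}$,

$$\mathbf E\sup_{\theta,\theta'}|\rho_{\mu_k}(\theta,\theta')-\rho_\mu(\theta,\theta')|\le C\omega,\qquad\mathbf E\sup_\theta|J_{k,\theta}-R_k(K_\theta)|\le C\omega.\tag{12}$$

The first bound follows by symmetrization: the functions $y\mapsto\|K_\theta(\cdot,y)-K_{\theta'}(\cdot,y)\|$ are bounded by $2M$, and they have empirical $L_1$ nets of radius $2n^{-1/2}$ and size $\mathcal N^2$. For the second, apply McDiarmid's inequality on a $\rho_\mu$-net. Then extend to $\Theta$ by the first bound, since $J_{k,\theta}$ is 1-Lipschitz for $\rho_{\mu_k}$ and $R_k(K_\theta)$ is 1-Lipschitz for $\rho_\mu$.

Let $\Theta_0$ be a smallest $n^{-1/2}$-net for $\rho_{\mu_{n'}}$. Condition on $X_1,\dots,X_{n'}$, and apply Theorem 2 to the remaining data. Use the parameters $\epsilon'$ and $\lceil10L/\epsilon'\rceil$, the candidates $f_{n',\theta}$, and the kernels $K_\theta$, for $\theta\in\Theta_0$. Since $\lceil10L/\epsilon'\rceil m\ge Ln$, the first bound in (12) gives

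$$\mathbf EJ_{n',\theta_n}\le(1+\epsilon')R_{n'}(\Theta)+(2+\epsilon')R_{Ln}(\Theta)+C\omega.$$

The second bound in (12) and $R_n\le R_{n'}$ give $\mathbf EJ_{n,\theta_n}\le\mathbf EJ_{n',\theta_n}+C\omega$.

Jensen's inequality, conditionally on the first $n'$ observations, shows that

$$nR_n(K_\theta)\ge n'R_{n'}(K_\theta)-(n-n')\|\mathbf Ef_{n,\theta}-f\|.$$

The last norm is at most $R_n(K_\theta)$. Therefore

$$R_{n'}(\Theta)\le\frac{1+\epsilon'}{1-\epsilon'}R_n(\Theta).\tag{13}$$

Together with $\epsilon'R_{Ln}\le\epsilon'R_n$, this proves the inequality for a randomized $\theta_n$.

To remove the randomization, note that $\pi$ depends on $X_1,\dots,X_{n'}$ only through $\mu_{n'}$. The ranks of their first coordinates form a uniform permutation, independent of $\mu_{n'}$ and of the other data. Use this permutation for the draw. Rounding $\pi$ to multiples of $1/n'!$ changes $\mathbf EJ_{n',\theta_n}$ by at most $2M\mathcal N/n'!\le C\omega$. □

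PROOF OF THEOREM 3. Let $\epsilon'=\epsilon/30$. We may assume $\epsilon'n\ge12$. Let $m$ be the largest power of two with $6m\le\epsilon'n$, and put $n'=n-6m$. Condition on the first $n'$ observations. Use the next $m$ to extract a list $\mathcal Q_1$ from $\{f_{n',\theta}:\theta\in\Theta\}$ by Lemma 1.

Let $\mathcal K$ consist of a smallest $n^{-1/2}$-net of $(\Theta',\rho_{\mu_{n'}})$, together with the kernels $K(x,y)=q(x)$ for $q\in\mathcal Q_1$. The latter have error $\|q-f\|$ at every sample size. By Lemma 1 and (12), $\mathbf E\min_{K\in\mathcal K}R_{Ln}(K)$ is at most $\min\{R_{n'}(\Theta),R_{Ln}(\Theta')\}$ plus a term of the stated order. Apply Theorem 2 to $\mathcal Q_1$, $\mathcal K$ and the last $5m$ observations, with parameters $\epsilon'$ and $\lceil12L/\epsilon'\rceil$. Conclude with (13). □
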